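\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tn}[1]{\lvert\mkern-2mu\lvert\mkern-2mu\lvert#1\rvert\mkern-2mu\rvert\mkern-2mu\rvert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\tpsi}{\widetilde{\psi}}
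\newcommand{\Fell}{F_*^{\mathrm{ell}}}
\newcommand{\Sz}{\mathrm{Sz}}
\newcommand{\Sob}{\mathrm{Sob}}

\title{An Elementary Proof of the Kernel Learning Rates for\\
Analytic Operators and Parametric PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alberti, Holzleitner, Rosasco and Santacesaria proved that kernel ridge
regression recovers an analytic operator from random samples at a
stretched-exponential rate with the Szeg\"o kernel and at an algebraic rate
with Sobolev kernels, and that finite-element errors in the data are not
amplified in $L^2$. We give a short proof of this theorem, including its
weighted-norm and noisy versions, for the full range of parameters. The only
property of the inputs that we use is that each cell of a uniform grid
contains at least half its expected number of points. One argument serves
both kernels. It needs no concentration inequality for operators, no
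eigenfunction bounds, and no approximation of the feature map.
\end{abstract}

\noindent\textbf{Keywords.} operator learning, kernel ridge regression,
Szeg\"o kernel, sampling inequalities, parametric elliptic PDEs

\smallskip
\noindent\textbf{AMS subject classifications.} 68Q32, 46E22, 41A17, 41A25

\section{Introduction}

The solution of an elliptic equation often depends analytically on the
parameters in its coefficients, so that few solves should suffice to build an
accurate surrogate. Alberti, Holzleitner, Rosasco and Santacesaria \cite{AHRS}
made this precise for vector-valued kernel ridge regression on $[-1,1]^P$.
With $N$ exact samples and the Szeg\"o kernel, the $L^2$ error is
$O(\exp(-\frac12N^{1/q}))$ for each $q>2P$. Sobolev kernels give algebraic
rates, and data computed on a mesh of size $h$ add an error $O(h)$. This is
their main result \cite[Theorem~5.1]{AHRS}. Its precise form, which allows
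noise and stronger norms, is \cite[Theorems~6.8, 6.12 and~6.14]{AHRS}.

Their proof compares the covariance operator with its empirical version by an
operator Bernstein inequality. To apply that inequality one must first bound
the maximal effective dimension of each kernel. For the Szeg\"o kernel this
takes a max--min formula, weights with prescribed moments, and an
approximation of the feature map in two norms. For Sobolev kernels it rests on
a quoted uniform bound for a series of eigenfunctions. A second Bernstein
inequality, in Hilbert space, controls the noise. Two questions arise:
\begin{itemize}
\item Which property of the random points is responsible for the rates?
\item Can one elementary argument cover both kernels and all types of data?
\end{itemize}

We answer the first question in Proposition~\ref{prop:sampling}: it is enough
that no cell of a uniform grid receives less than half its expected share of
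the sample. Functions in the kernel space oscillate little on the cells, in
mean square and relative to the regularized $L^2$ norm. That norm is therefore
at most three times its empirical counterpart. The required event is
controlled by a binomial tail and a union bound.

The second question has a positive answer. The kernel enters the oscillation
estimate through a single bound on derivatives. This bound is immediate for
Sobolev kernels, and for the Szeg\"o kernel it comes from truncating a Taylor
series. Exact, noisy and finite-element data are then all handled by testing
the optimality condition against the error.

Beyond basic functional and complex analysis, we quote three textbook facts:
the Sobolev embedding on a cube, the binomial Chernoff bound and, for noisy
data only, the bounded differences inequality. Nothing proved in \cite{AHRS}
is used. Our argument depends on the geometry of the cube, and it bypasses the
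intermediate estimate for abstract kernels \cite[Theorem~6.4]{AHRS} without
reproving it.

Sections~\ref{sec:setting} and~\ref{sec:kernels} fix the problem and the
kernels, and Section~\ref{sec:embed} places the targets in the kernel spaces.
The theorem is stated in Section~\ref{sec:overview} and proved in
Section~\ref{sec:analysis}. Appendix~\ref{app:aux} states the quoted facts and
proves two one-variable inequalities.

\subsection{Related work}

The theorem belongs to \cite{AHRS}, and we know of no other proof of it. The
devices combined below are classical, and we indicate their sources by topic.

\paragraph{Covariance operators}
The analysis in \cite{AHRS} follows the operator method of \cite{CDV,FS}, and
adapts the moment construction of Dommel \cite{Dommel} to the Szeg\"o kernel.
Truncation and polynomial inequalities are used for the Gaussian kernel in
\cite{LR}. For polynomial least squares, the analogous comparison of norms is
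obtained from matrix concentration in \cite{CDL}.

\paragraph{Sampling inequalities}
The work closest in method to ours comes from scattered data approximation.
There one bounds a function by its sampled values and a Sobolev seminorm,
through rescaling and summation of local estimates, and applies the result to
penalized least squares. See Utreras \cite{Utreras} and Wendland and Rieger
\cite{WR}, and see \cite{RZ} for infinitely smooth functions. Applications to
parametric PDEs and to operator learning are in \cite{GR,Kempf}. Absorbing the
seminorm by an inverse inequality on a finite-dimensional space is a principle
described by Rieger, Schaback and Zwicknagl \cite{RSZ}. We apply it to the
whole kernel space, equipped with the regularized norm. We also work with cell
counts in place of the fill distance, which gives the empirical mean square a
bounded coefficient at random points. Our last step is a form of the basic
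inequality of penalized regression \cite{vdG}.

\paragraph{Partitions and random points}
Controlling the oscillation of a polynomial on cells, and asking that random
points visit every cell, is a known route to Marcinkiewicz--Zygmund
inequalities \cite{FHJU} and to robust polynomial regression \cite{KKP,ABBGK}.

\paragraph{Parametric elliptic PDEs}
Cohen, DeVore and Schwab \cite{CDS} bounded the Taylor coefficients of the
solution map by extending it to a polydisc. Proposition~\ref{prop:pde} follows
their idea, and we include its proof to keep the paper self-contained.

\section{Setting}\label{sec:setting}

\subsection{Operator learning}

Let $\X=[-1,1]^P$ and let $\Y$ be a real separable Hilbert space. An unknown
map $F_*\colon\X\to\Y$ is observed through
\[
y_i=F_*(x_i)+\varepsilon_i,\qquad i=1,\dots,N.
\]
The first assumption below is always in force. The second is used only for
noisy data.

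\begin{assumption}[Inputs]\label{as:inputs}
The $x_i$ are independent with common law $\mu$, whose Lebesgue density on
$\X$ lies between two constants $0<c_\mu\le C_\mu<\infty$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The $\varepsilon_i$ are i.i.d.\ and independent of the inputs, with
$\EXP\varepsilon_i=0$ and $\norm{\varepsilon_i}_\Y\le L$ almost surely.
\end{assumption}

For $\Y$-valued functions, and likewise for scalar ones, we write
\[
\norm{F}_\mu^2=\int_\X\norm{F(x)}_\Y^2\dd\mu(x),\qquad
\norm{F}_N^2=\frac1N\sum_{i=1}^N\norm{F(x_i)}_\Y^2 .
\]
The Lebesgue $L^2$ norm, which is equivalent to $\norm{\cdot}_\mu$, is denoted
by $\norm{\cdot}_2$.

\subsection{Parametric PDEs}

Let $\Omega\subset\mathbb R^d$ be a bounded domain such that $H_0^1(\Omega)$
embeds continuously in $\Y$. Fix real-valued $f_0\in L^2(\Omega)$ and
$\phi_0,\dots,\phi_P\in L^\infty(\Omega)$. For $x\in\X$, let $\Fell(x)$ be the
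weak solution $u\in H_0^1(\Omega)$ of
\[
-\nabla\cdot\Bigl(\Bigl(\phi_0+\sum_{p=1}^Px_p\phi_p\Bigr)\nabla u\Bigr)=f_0 .
\]
The next assumption makes this problem well posed and ties it to the
parameters $c_p\in(0,1)$ of the Szeg\"o kernel defined below.

\begin{assumption}[Coefficients and solver]\label{as:pde}
There are $\delta>0$ and $0<\rho_p<\sqrt{c_p}$ with
$\sum_{p=1}^P\rho_p^{-1}|\phi_p|\le\phi_0-\delta$ on $\Omega$. The numerical
solution $F^{\mathrm{ell}}_{*,h}$ with mesh size $h$ satisfies
$\norm{F^{\mathrm{ell}}_{*,h}(x)-\Fell(x)}_\Y\le C_{\mathrm{FEM}}\,h$ for all
$x\in\X$, with $C_{\mathrm{FEM}}$ independent of $h$.
\end{assumption}

Both conditions are among the hypotheses of \cite[Theorem~6.14]{AHRS}.

\section{Kernel spaces}\label{sec:kernels}

\subsection{Separable kernels}

Let $k$ be a continuous scalar kernel on $\X$, with reproducing kernel Hilbert
space $\Hs_k$ and $\kappa^2=\max_x k(x,x)$. Given $F\colon\X\to\Y$, let $F_l$
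be its scalar components in a fixed orthonormal basis of $\Y$. The space
$\Hs_K$ of the kernel $K=kI_\Y$ consists of those $F$ for which all
$F_l\in\Hs_k$ and $\norm{F}_{\Hs_K}^2=\sum_l\norm{F_l}_{\Hs_k}^2<\infty$. The
ridge estimator with parameter $\lambda>0$ is
\begin{equation}\label{eq:krr}
\hat F_\lambda=\operatorname*{arg\,min}_{F\in\Hs_K}\
\frac1N\sum_{i=1}^N\norm{F(x_i)-y_i}_\Y^2+\lambda\norm{F}_{\Hs_K}^2 .
\end{equation}
The operator $\Sigma$ on $\Hs_k$ given by
$\ip{\Sigma f,g}_{\Hs_k}=\int fg\dd\mu$ has spectrum in $[0,\kappa^2]$. We
need it only for the weighted norms of \cite{AHRS}, which are
\[
\norm{F}_{\tpsi}^2=\sum_l\norm{\tpsi(\Sigma)F_l}_{\Hs_k}^2,
\qquad \tpsi\in C([0,\kappa^2]).
\]
For $\tpsi(\sigma)=\sqrt\sigma$ this is $\norm{F}_\mu^2$.

\subsection{The two kernels}

\paragraph{The Szeg\"o kernel}
For $c\in(0,1)^P$, and with $\nu$ running over all multi-indices, set
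\[
k_\Sz(x,x')=\prod_{p=1}^P(1-c_px_px_p')^{-1}=\sum_\nu c^\nu x^\nu(x')^\nu .
\]
The expansion shows, by the reproducing property, that $\Hs_{K_\Sz}$ is the
space of power series
\begin{equation}\label{eq:szego}
F(x)=\sum_\nu u_\nu x^\nu,\qquad u_\nu\in\Y,\qquad
\norm{F}_{\Hs_{K_\Sz}}^2=\sum_\nu c^{-\nu}\norm{u_\nu}_\Y^2<\infty .
\end{equation}

\paragraph{Sobolev kernels}
A Sobolev kernel $k_\Sob$ of real order $r>P/2$ is a kernel whose space is
$H^r(\X)$, with an equivalent norm. Mat\'ern kernels are the usual example. On
a cube $Q$, the Sobolev seminorm of order $s>0$ is given by
\[
|f|_{s,Q}^2=\sum_{|\alpha|=s}\int_Q|\partial^\alpha f|^2\dd x
\qquad\text{or}\qquad
|f|_{s,Q}^2=\sum_{|\alpha|=\lfloor s\rfloor}\int_Q\int_Q
\frac{|\partial^\alpha f(x)-\partial^\alpha f(x')|^2}
{|x-x'|^{P+2(s-\lfloor s\rfloor)}}\dd x\dd x',
\]
according as $s$ is an integer or not. In both cases
$\sum_Q|f|_{s,Q}^2\le|f|_{s,\X}^2$ when the cubes $Q$ partition $\X$.

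\section{Embeddings for analytic operators and parametric PDEs}
\label{sec:embed}

Let $T_mf$ be the part of the Taylor series of $f$ at $0$ of total degree less
than $m$, so that $T_0f=0$. Put $\gamma=(\max_pc_p)^{1/4}<1$.

\begin{lemma}[Taylor remainders]\label{lem:taylor}
For every multi-index $\alpha$ there is a constant $C_\alpha$ such that
\[
\sup_\X|\partial^\alpha(f-T_mf)|\le C_\alpha\gamma^m\norm{f}_{\Hs_{k_\Sz}},
\qquad f\in\Hs_{k_\Sz},\quad m\ge0 .
\]
In particular, $\Hs_{K_\Sz}\subset\Hs_{K_\Sob}$ for every order $r>P/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:szego}, the coefficient of $x^\nu$ in $f$ has modulus at most
$\gamma^{2|\nu|}\norm{f}_{\Hs_{k_\Sz}}$. Also
$|\partial^\alpha x^\nu|\le(1+|\nu|)^{|\alpha|}$ on $\X$. Summing over
$|\nu|\ge m$ gives the bound with
$C_\alpha=\sum_\nu(1+|\nu|)^{|\alpha|}\gamma^{|\nu|}$. The case $m=0$ shows
that $\Hs_{k_\Sz}$ embeds continuously in $H^r(\X)$, and we apply this to each
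component.
\end{proof}

\begin{proposition}[The elliptic solution map]\label{prop:pde}
Under Assumption~\ref{as:pde}, $\Fell\in\Hs_{K_\Sz}$.
\end{proposition}

\begin{proof}
Give the complex space $V=H_0^1(\Omega)$ the inner product
$\ip{u,v}_V=\int\phi_0\nabla u\cdot\nabla\bar v$. For $z\in\mathbb C^P$ define
$B(z)$ by $\ip{B(z)u,v}_V=\int(\sum_pz_p\phi_p)\nabla u\cdot\nabla\bar v$. The
weak formulation reads $(I+B(x))\Fell(x)=\Fell(0)$. On the polydisc
$|z_p|<\rho_p^{-1}$, which contains $\X$, the assumption gives
$\norm{B(z)}\le1-\delta/\norm{\phi_0}_\infty<1$. So the series of polynomials
$\sum_{j\ge0}(-B(z))^j\Fell(0)$ converges uniformly there, to a bounded
holomorphic extension of $\Fell$. Its Taylor coefficients $u_\nu$ are real, and
Cauchy's estimates give $\norm{u_\nu}_\Y\le C\norm{u_\nu}_V\le C'\rho^\nu$.
Since $\rho_p^2<c_p$, the sum in \eqref{eq:szego} is finite.
\end{proof}

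\section{Overview of the main result}\label{sec:overview}

To treat the kernels together we use the following notation, with $\tpsi$
extended to $0$ by continuity.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
 & Szeg\"o kernel & Sobolev kernel of order $r$\\
\midrule
parameters & $q>2P$,\quad $t\ge0$
 & $\frac{P}{2r}\le a\le1$,\quad $0<r'<\frac1a$,\quad $0\le t\le\frac12$\\
$\lambda_N$ & $\exp(-N^{1/q})$ & $N^{-r'}$\\
$\tpsi(\sigma)$ & $\sqrt\sigma\,(1+|\log\sigma|)^t$ & $\sigma^t$\\
$\omega_N$ & $N^{t/q}$ & $N^{r'(1/2-t)}$\\
$\theta$ & $2P/q$ & $r'a$\\
\bottomrule
\end{tabular}
\end{center}
In both columns $0<\theta<1$. The $L^2$ error corresponds to $t=0$ in the
first and to $t=\frac12$ in the second, and then $\omega_N=1$. From now on,
constants may depend on $P$, $\mu$, the kernel, the parameters in the table,
the target and $C_{\mathrm{FEM}}$. They never depend on $N$, $\lambda$, $L$,
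$h$ or the confidence level $\eta$.

\begin{theorem}[Learning rates]\label{thm:main}
Let $K$ be either kernel and let $F_*\in\Hs_{K_\Sz}$. There are constants
$C_0$ and $C$ such that, whenever $0<\eta<1$ and
\begin{equation}\label{eq:threshold}
N^{1-\theta}\ge C_0\log(2N/\eta),
\end{equation}
each of the following statements holds with probability at least $1-\eta$.
\begin{enumerate}[label=(\roman*)]
\item For exact data $y_i=F_*(x_i)$ and all $0<\lambda\le\lambda_N$,
\[
\norm{F_*-\hat F_\lambda}_{\tpsi}\le C\omega_N\sqrt{\lambda_N}.
\]
\item For noisy data satisfying Assumption~\ref{as:noise},
\[
\norm{F_*-\hat F_{\lambda_N}}_{\tpsi}\le
C\omega_N\Bigl(\sqrt{\lambda_N}
+L\sqrt{\log(4/\eta)}\,N^{(\theta-1)/2}\Bigr).
\]
\item Under Assumption~\ref{as:pde}, for $F_*=\Fell$ and the data
$y_i=F^{\mathrm{ell}}_{*,h}(x_i)$,
\[
\norm{\Fell-\hat F_{\lambda_N}}_{\tpsi}\le
C\omega_N\bigl(\sqrt{\lambda_N}+h\bigr).
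\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the original statements]
For the Szeg\"o and Sobolev kernels, respectively,
\[
\omega_N\sqrt{\lambda_N}=
\begin{cases}N^{t/q}\exp(-\frac12N^{1/q}),\\ N^{-r't},\end{cases}
\qquad
\omega_NN^{(\theta-1)/2}=
\begin{cases}N^{(P+t)/q-1/2},\\ N^{r'(1/2+a/2-t)-1/2}.\end{cases}
\]
These are the rates of \cite[Theorems~6.8, 6.12 and~6.14]{AHRS}, and the $L^2$
cases of (i) and (iii) give \cite[Theorem~5.1]{AHRS}.
Condition~\eqref{eq:threshold} holds for all large $N$. It has the same form
as the condition $CN^{\theta-1}\log(CN/\eta)\le\frac18$ that yields the
thresholds in \cite{AHRS}; neither paper computes the constant. There are two
small gains: the endpoint $a=P/(2r)$ is allowed, and $\log(4/\eta)$ is
replaced by its square root.
\end{remark}

\section{Error analysis}\label{sec:analysis}

The proof compares two Hilbert norms on $\Hs_K$, defined in the same way on
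$\Hs_k$:
\[
\tn{F}^2=\norm{F}_\mu^2+\lambda_N\norm{F}_{\Hs_K}^2,\qquad
\tn{F}_N^2=\norm{F}_N^2+\lambda_N\norm{F}_{\Hs_K}^2 .
\]
The first controls the errors in the theorem. The second is the one that the
minimization \eqref{eq:krr} makes small.

\subsection{An inverse inequality}

Put $n=\lceil N^{\theta/P}\rceil$, so that $N^\theta\le n^P\le2^PN^\theta$.
Let $s=P$ for the Szeg\"o kernel and $s=r$ for a Sobolev kernel. In both cases
$s>P/2$.

\begin{lemma}[Inverse inequality]\label{lem:inverse}
Every $f\in\Hs_k$ satisfies $|f|_{s,\X}\le Cn^s\tn{f}$.
\end{lemma}

\begin{proof}
For a Sobolev kernel, $|f|_{r,\X}\le C\norm{f}_{\Hs_k}\le CN^{r'/2}\tn{f}$,
and $N^{r'/2}\le n^r$ because $a\ge P/(2r)$.

For the Szeg\"o kernel take $m=\lceil N^{1/q}/(2|\log\gamma|)\rceil$, so that
$\gamma^m\le\sqrt{\lambda_N}$ and $m^2\le Cn$. Let $|\alpha|=P$. By
Lemma~\ref{lem:taylor}, both $f-T_mf$ and $\partial^\alpha(f-T_mf)$ are
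bounded on $\X$ by $C\tn{f}$. In particular $\norm{T_mf}_2\le C\tn{f}$.
Markov's inequality (Lemma~\ref{lem:markov}), used once for each of the $P$
derivatives, now gives
\[
\norm{\partial^\alpha f}_2\le m^{2P}\norm{T_mf}_2+C\tn{f}\le Cn^P\tn{f}.
\qedhere
\]
\end{proof}

\subsection{Counting points in cells}

\begin{proposition}[Comparison of norms]\label{prop:sampling}
Every $F\in\Hs_K$ satisfies
\begin{equation}\label{eq:sup}
\sup_{x\in\X}\norm{F(x)}_\Y\le CN^{\theta/2}\tn{F}.
\end{equation}
If \eqref{eq:threshold} holds with $C_0$ large enough, then with probability
at least $1-\eta/2$,
\begin{equation}\label{eq:compare}
\tn{F}\le3\tn{F}_N\qquad\text{for all }F\in\Hs_K .
\end{equation}
\end{proposition}

\begin{proof}
The squared inequalities can be summed over components, so it suffices to
consider a scalar $f\in\Hs_k$. Partition $\X$ into $n^P$ cubes $Q$ of side
$2/n$ and put $E_Q=\int_Qf^2\dd x+n^{-2s}|f|_{s,Q}^2$. By
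Lemma~\ref{lem:inverse},
\begin{equation}\label{eq:energy}
\sum_QE_Q\le C\tn{f}^2 .
\end{equation}
If $x_Q$ is the center of $Q$, then $g(z)=f(x_Q+z/n)$ satisfies
$\norm{g}_2^2+|g|_{s,\X}^2=n^PE_Q$. The Sobolev embedding \eqref{eq:sobolev},
with its H\"older exponent $\tau>0$, therefore gives
\begin{equation}\label{eq:local}
f(x)^2\le Cn^PE_Q,\qquad
|f(x)-f(x')|^2\le C(n|x-x'|)^{2\tau}n^PE_Q,\qquad x,x'\in Q .
\end{equation}
The first inequality and \eqref{eq:energy} prove \eqref{eq:sup}.

Now partition each $Q$ into $b^P$ cubic cells $R$ of side $2/(bn)$, where the
integer $b$ will be chosen shortly. Suppose that
\begin{equation}\label{eq:event}
\#\{i:x_i\in R\}\ge\tfrac12N\mu(R)\qquad\text{for every cell }R .
\end{equation}
For $x,x_i\in R\subset Q$, the second inequality in \eqref{eq:local} gives
$f(x)^2\le2f(x_i)^2+Cb^{-2\tau}n^PE_Q$. Average over the sample points in $R$,
integrate over $x\in R$, and use \eqref{eq:event}:
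\[
\int_Rf^2\dd\mu\le\frac4N\sum_{i:\,x_i\in R}f(x_i)^2
+Cb^{-2\tau}n^P\mu(R)E_Q .
\]
Sum over all cells. Since $n^P\mu(Q)\le2^PC_\mu$, \eqref{eq:energy} yields
\[
\norm{f}_\mu^2\le4\norm{f}_N^2+C_1b^{-2\tau}\tn{f}^2 ,
\]
with $C_1$ independent of $f$, $N$ and $b$. Fix $b$ so that
$C_1b^{-2\tau}\le\frac12$. Adding $\lambda_N\norm{f}_{\Hs_k}^2$ to both sides
and absorbing $\frac12\tn{f}^2$, we obtain $\tn{f}^2\le8\tn{f}_N^2$.

It remains to estimate the probability of \eqref{eq:event}. As $b$ is a
constant, there are at most $CN$ cells, each of measure at least
$N^{-\theta}/C$. By the Chernoff bound \eqref{eq:chernoff} and
\eqref{eq:threshold}, the probability that some cell fails is at most
\[
C_2N\exp(-N^{1-\theta}/C_2)\le C_2N\Bigl(\frac{\eta}{2N}\Bigr)^{C_0/C_2}
\]
for a constant $C_2\ge1$. This is at most $\eta/2$ once
$C_0\ge C_2(1+\log_2C_2)$.
\end{proof}

\subsection{Learning from exact, numerical and noisy data}

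\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:embed}, $F_*\in\Hs_K$ in all cases. We work on the event
\eqref{eq:compare}. Let $0<\lambda\le\lambda_N$ and $G=\hat F_\lambda-F_*$.
Lemma~\ref{lem:weight} gives
\[
\norm{G}_{\tpsi}\le C\omega_N\tn{G}\le3C\omega_N\tn{G}_N ,
\]
so we only have to bound $\tn{G}_N$. At $\hat F_\lambda$, the derivative of
the objective \eqref{eq:krr} in the direction $G$ vanishes. That is,
\[
\norm{G}_N^2+\lambda\norm{G}_{\Hs_K}^2=-\lambda\ip{F_*,G}_{\Hs_K}+S,
\qquad S=\frac1N\sum_{i=1}^N\ip{\varepsilon_i,G(x_i)}_\Y ,
\]
where $\varepsilon_i=y_i-F_*(x_i)$. Multiplying by $\lambda_N/\lambda\ge1$ and
using Cauchy--Schwarz, we get
\begin{equation}\label{eq:basic}
\tn{G}_N^2\le\sqrt{\lambda_N}\,\norm{F_*}_{\Hs_K}\tn{G}_N
+\frac{\lambda_N}{\lambda}\,S .
\end{equation}

\emph{Exact data.} Here $S=0$, so
$\tn{G}_N\le\sqrt{\lambda_N}\norm{F_*}_{\Hs_K}$. This proves (i).

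\emph{Numerical data.} Here $\lambda=\lambda_N$ and
$S\le C_{\mathrm{FEM}}h\norm{G}_N$, so
$\tn{G}_N\le\sqrt{\lambda_N}\norm{F_*}_{\Hs_K}+C_{\mathrm{FEM}}h$. This proves
(iii).

\emph{Noisy data.} Again $\lambda=\lambda_N$. Let $Z_i$ represent the
functional $F\mapsto\ip{\varepsilon_i,F(x_i)}_\Y$ in the nonrandom Hilbert
space $(\Hs_K,\tn{\cdot})$, and let $Z=N^{-1}\sum_iZ_i$. Then
$S\le\tn{Z}\,\tn{G}\le3\tn{Z}\,\tn{G}_N$, so
\[
\tn{G}_N\le\sqrt{\lambda_N}\,\norm{F_*}_{\Hs_K}+3\tn{Z}.
\]
The $Z_i$ are independent and centered, and \eqref{eq:sup} gives
$\tn{Z_i}\le M:=CLN^{\theta/2}$. Hence $\EXP\tn{Z}^2\le M^2/N$, and changing
one $Z_i$ changes $\tn{Z}$ by at most $2M/N$. By \eqref{eq:mcd}, outside an
event of probability at most $\eta/2$,
\[
\tn{Z}\le\frac{M}{\sqrt N}\Bigl(1+\sqrt{2\log(2/\eta)}\Bigr)
\le CL\sqrt{\log(4/\eta)}\,N^{(\theta-1)/2}.
\]
Together with the event \eqref{eq:compare}, this proves (ii).
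\end{proof}

\begin{remark}[The constant in $L^2$]
For exact data the proof gives
$\norm{F_*-\hat F_\lambda}_\mu\le3\sqrt{\lambda_N}\norm{F_*}_{\Hs_K}$, which is
also the explicit constant in \cite[Remark~6.9]{AHRS}.
\end{remark}

\appendix

\section{Auxiliary estimates}\label{app:aux}

We first state the three quoted results.

\paragraph{Sobolev embedding}
For $s>P/2$ there are $\tau\in(0,1)$ and $C$ such that the continuous
representative of any $g\in H^s(\X)$ satisfies
\begin{equation}\label{eq:sobolev}
g(z)^2+\frac{|g(z)-g(z')|^2}{|z-z'|^{2\tau}}
\le C\bigl(\norm{g}_2^2+|g|_{s,\X}^2\bigr),\qquad z,z'\in\X,\quad z\ne z'.
\end{equation}
See \cite[Section~1.4.4]{Grisvard} for the embedding, and
\cite[Section~1.4.3]{Grisvard} for the fact that intermediate derivatives may
be left out of the norm of $H^s(\X)$.

\paragraph{Chernoff bound}
A binomial random variable $W$ satisfies \cite[Theorem~4.5]{MU}
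\begin{equation}\label{eq:chernoff}
\mathbb P\bigl(W\le\tfrac12\EXP W\bigr)\le\exp(-\EXP W/8).
\end{equation}

\paragraph{Bounded differences}
Let $W$ be a real function of $N$ independent random variables that changes by
at most $D$ when any one of them is changed. Then \cite{McD}
\begin{equation}\label{eq:mcd}
\mathbb P(W\ge\EXP W+v)\le\exp\bigl(-2v^2/(ND^2)\bigr),\qquad v>0 .
\end{equation}

The next lemma is classical, as is its proof by Legendre expansion
\cite{Bellman}.

\begin{lemma}[Markov's inequality in $L^2$]\label{lem:markov}
A polynomial $g$ of degree less than $m$ on $[-1,1]$ satisfies
$\norm{g'}_2\le m^2\norm{g}_2$.
\end{lemma}

\begin{proof}
The Legendre polynomial $\ell_j$ has $\ell_j(1)=1$, $\ell_j'(1)=j(j+1)/2$ and
$\norm{\ell_j}_2^{-2}=j+\frac12$. It is orthogonal to $\ell_j''$, and
$\ell_j\ell_j'$ is odd, so integration by parts gives
$\norm{\ell_j'}_2^2=j(j+1)$. Expanding $g$ in the orthonormal basis
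$\ell_j/\norm{\ell_j}_2$ and using Cauchy--Schwarz, we find
$\norm{g'}_2^2\le\norm{g}_2^2\sum_{j<m}j(j+\frac12)(j+1)\le m^4\norm{g}_2^2$.
\end{proof}

The last lemma converts to the weighted norms, and plays the role of
\cite[Lemmas~A.4 and~A.5]{AHRS}. It is trivial for the $L^2$ error.

\begin{lemma}[Weighted norms]\label{lem:weight}
For both kernels, $\norm{F}_{\tpsi}\le C\omega_N\tn{F}$ for all $F\in\Hs_K$.
\end{lemma}

\begin{proof}
Since $\tn{F}^2=\sum_l\ip{(\Sigma+\lambda_N)F_l,F_l}_{\Hs_k}$, it suffices to
check that $\tpsi(\sigma)^2\le C\omega_N^2(\sigma+\lambda_N)$ on
$(0,\kappa^2]$. In the Sobolev case,
$\sigma^{2t}\le(\sigma+\lambda_N)^{2t}\le\lambda_N^{2t-1}(\sigma+\lambda_N)$.
In the Szeg\"o case, if $\sigma\ge\lambda_N^2$ then
$1+|\log\sigma|\le CN^{1/q}$, so $\tpsi(\sigma)^2\le C\omega_N^2\sigma$. If
$\sigma<\lambda_N^2$, then $\tpsi(\sigma)^2\le C\sqrt\sigma\le C\lambda_N$.
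\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AHRS}
G.~S. Alberti, M.~Holzleitner, L.~Rosasco, and M.~Santacesaria,
\emph{Kernel-based learning of analytic operators and parametric PDEs},
arXiv:2611.09612, 2026.

\bibitem{ABBGK}
V.~Arora, A.~Bhattacharyya, M.~Boban, V.~Guruswami, and E.~Kelman,
\emph{Outlier robust multivariate polynomial regression},
arXiv:2403.09465, 2024.

\bibitem{Bellman}
R.~Bellman, \emph{A note on an inequality of E.~Schmidt},
Bull. Amer. Math. Soc., 50 (1944), pp.~734--736.

\bibitem{CDV}
A.~Caponnetto and E.~De~Vito,
\emph{Optimal rates for the regularized least-squares algorithm},
Found. Comput. Math., 7 (2007), pp.~331--368.

\bibitem{CDL}
A.~Cohen, M.~A. Davenport, and D.~Leviatan,
\emph{On the stability and accuracy of least squares approximations},
Found. Comput. Math., 13 (2013), pp.~819--834.

\bibitem{CDS}
A.~Cohen, R.~DeVore, and C.~Schwab,
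\emph{Analytic regularity and polynomial approximation of parametric and
stochastic elliptic PDE's}, Anal. Appl., 9 (2011), pp.~11--47.

\bibitem{Dommel}
P.~Dommel, \emph{A bound on the maximal marginal degrees of freedom},
arXiv:2402.12885, 2024.

\bibitem{FHJU}
F.~Filbir, R.~Hielscher, T.~Jahn, and T.~Ullrich,
\emph{Marcinkiewicz--Zygmund inequalities for scattered and random data on the
$q$-sphere}, arXiv:2303.00045, 2023.

\bibitem{FS}
S.~Fischer and I.~Steinwart,
\emph{Sobolev norm learning rates for regularized least-squares algorithms},
J. Mach. Learn. Res., 21 (2020), no.~205, pp.~1--38.

\bibitem{GR}
M.~Griebel and C.~Rieger,
\emph{Reproducing kernel Hilbert spaces for parametric partial differential
equations}, SIAM/ASA J. Uncertain. Quantif., 5 (2017), pp.~111--137.

\bibitem{Grisvard}
P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{KKP}
D.~Kane, S.~Karmalkar, and E.~Price,
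\emph{Robust polynomial regression up to the information theoretic limit},
in Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017.

\bibitem{Kempf}
R.~Kempf, \emph{Kernel-based operator learning: error analysis, budget
allocation, and a physics-informed extension}, arXiv:2607.06287, 2026.

\bibitem{LR}
H.~Lin and M.~Reimherr,
\emph{Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels
are minimax optimal}, arXiv:2501.10870, 2025.

\bibitem{McD}
C.~McDiarmid, \emph{On the method of bounded differences},
in Surveys in Combinatorics, Cambridge University Press, 1989, pp.~148--188.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing},
Cambridge University Press, 2005.

\bibitem{RSZ}
C.~Rieger, R.~Schaback, and B.~Zwicknagl, \emph{Sampling and stability},
in Mathematical Methods for Curves and Surfaces, Lecture Notes in Comput.
Sci.~5862, Springer, 2010, pp.~347--369.

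\bibitem{RZ}
C.~Rieger and B.~Zwicknagl,
\emph{Sampling inequalities for infinitely smooth functions, with applications
to interpolation and machine learning},
Adv. Comput. Math., 32 (2010), pp.~103--129.

\bibitem{Utreras}
F.~I. Utreras,
\emph{Convergence rates for multivariate smoothing spline functions},
J. Approx. Theory, 52 (1988), pp.~1--27.

\bibitem{vdG}
S.~van~de~Geer, \emph{Empirical Processes in M-Estimation},
Cambridge University Press, 2000.

\bibitem{WR}
H.~Wendland and C.~Rieger,
\emph{Approximate interpolation with applications to selecting smoothing
parameters}, Numer. Math., 101 (2005), pp.~729--748.

\end{thebibliography}
\end{document}
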